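\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,mathtools,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{d}
\newcommand{\Fro}{\mathrm{F}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\Dp}{\mathbb{D}_+}
\newcommand{\Sp}{\mathbb{S}_+}
\newcommand{\Xs}{\mathbb{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Optimal Confidence Bounds for Factor Model Problems]{Optimal Confidence Bounds for\\ Data-Driven Factor Model Problems}
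\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Minimum trace factor analysis computes the largest total noise variance that a covariance matrix admits. Its sample version is strongly biased. We determine how accurately this value can be inferred from $N$ Gaussian samples in dimension $n$ when $n/N\to\gamma\in(0,1)$. An upper confidence bound can be tight within the factor $1/(1-\sqrt\gamma)$, and no smaller factor is possible. The guarantee is uniform over all covariance matrices, with tightness measured against the population problem over a Kullback--Leibler ball of constant radius. It is attained by evaluating a saddle point of the robust factor model problem on a few held-out samples. The optimal value of the robust problem cannot attain it. For the Frobenius norm, the Kullback--Leibler divergence, the Gelbrich distance, and every other distance that contracts under added noise, no radius gives a factor below $(1+\sqrt\gamma)/(1-\sqrt\gamma)$. This gap costs up to four times as many samples.
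\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A factor model writes the covariance of a random vector $\xi\in\R^n$ as $\Sigma=L+D$. The positive semidefinite (PSD) matrix $L$ comes from the common factors, and the diagonal matrix $D$ from the idiosyncratic noise. Minimum trace factor analysis selects the decomposition with the smallest $\Tr L$, or equivalently with the largest total noise variance,
\begin{equation}\label{eq:T}
T(\Sigma)\coloneqq\max\{\Tr D:\ D\in\Dp,\ D\preceq\Sigma\}=\min_{X\in\Xs}\ip{\Sigma}{X},
\end{equation}
where $\Xs\coloneqq\{X\succeq0:\ X_{ii}\ge1\ \forall i\}$ and the second equality is semidefinite duality. This value is of direct interest. The ratio $T(\Sigma)/\Tr\Sigma$ is the largest share of the variance that can be attributed to noise, and $1-T(\Sigma)/(\mathbf 1^\top\Sigma\mathbf 1)$ is the \emph{greatest lower bound} to the reliability of a test \cite{Bentler,JA,Sijtsma}. Both denominators can be estimated with relative error $O(N^{-1/2})$, so the statistical difficulty lies in $T(\Sigma)$.

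In practice one observes independent samples $\xi_1,\dots,\xi_N\sim\mathcal N(0,\Sigma)$ and forms $\Sh=\frac1N\sum_k\xi_k\xi_k^\top$. The plug-in value $T(\Sh)$ can be far too small. This bias has long been the main obstacle to using the greatest lower bound \cite{StB,Sijtsma}. To account for sampling error, Ciccone, Ferrante and Zorzi \cite{CFZ} proposed the robust problem
\begin{equation}\label{eq:robust}
J^\star(\Sh)\coloneqq\min\big\{\Tr L:\ L\in\Sp,\ D\in\Dp,\ \dist(L+D,\Sh)\le\varepsilon\big\}
\end{equation}
with the Kullback--Leibler (KL) divergence as $\dist$. Khodakaramzadeh, Shafiee, de Albuquerque Gleizer and Mohajerin Esfahani \cite{source} allow a generic distance, reformulate \eqref{eq:robust} as a saddle point problem, and solve it through a linear minimization oracle. Their framework leaves the distance and the radius to the user. This raises two questions. How accurately can the population value be inferred at all? Does some distance and radius achieve that accuracy?

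The classical sampling theory of \eqref{eq:T} \cite{Shapiro,StB} keeps $n$ fixed and is pointwise in $\Sigma$. Recent statistical work has other targets, such as the loading subspace \cite{LS} or the number of factors \cite{CFZ,Farne}. For general stochastic programs of fixed size, a KL-robust value is an optimal confidence bound in a large deviations sense \cite{VMK}. We are not aware of a minimax result for $T(\Sigma)$. We study the regime
\[
n,N\to\infty,\qquad n/N\to\gamma\in(0,1).
\]
Here the extreme eigenvalues of a Wishart matrix show that $T(\Sh)/(1-\sqrt\gamma)^{2}$ is asymptotically an upper confidence bound for $T(\Sigma)$, which is too large by a factor of at most $(1-\sqrt\gamma)^{-2}$.

To state the results, define for $A\succ0$ and $\varepsilon\ge0$ the robust value
\begin{equation}\label{eq:Teps}
T_\varepsilon(A)\coloneqq\max\big\{\Tr D:\ D\in\Dp,\ D\preceq\Sigma',\ \KL(\Sigma'\|A)\le\varepsilon\big\},
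\end{equation}
where $2\KL(\Sigma'\|A)=\Tr(A^{-1}\Sigma')-\log\det(A^{-1}\Sigma')-n$. Thus $T_0=T$. We call a factor $\kappa$ \emph{attainable} if there are a constant $E\ge0$ and a sequence of estimators $U$ with
\begin{equation}\label{eq:attain}
\inf_{\Sigma\succ0}\ \PP_\Sigma\big(T(\Sigma)\le U\le\kappa\,T_E(\Sigma)\big)\longrightarrow1 .
\end{equation}
The radius $E$ does not grow with $n$, whereas the sampling error $\KL(\Sigma\|\Sh)$ is of order $n$. Moreover, $T_E(\Sigma)=(1+o(1))T(\Sigma)$ whenever the minimization in \eqref{eq:T} has a solution of growing effective rank (Lemma~\ref{lem:cert}). Our contributions are the following.

\begin{enumerate}[label=(\roman*),itemsep=1mm,leftmargin=7mm]
\item \textbf{Validated saddle point estimator.} Every $\kappa>1/(1-\sqrt\gamma)$ is attainable, by an algorithm without tuning parameters that solves $O(\log n)$ convex programs (Theorem~\ref{thm:upper}). No assumption is made on the rank, coherence or conditioning of $\Sigma$. The key step bounds the geometric mean of the in-sample and out-of-sample values of the robust solution (Proposition~\ref{prop:gm}).
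\item \textbf{Matching lower bound.} No $\kappa<1/(1-\sqrt\gamma)$ is attainable, at any confidence level above $1/2$ and with any amount of computation (Theorem~\ref{thm:lower}).
\item \textbf{Suboptimality of robust values.} Among estimators that are monotone in $\Sh$, the threshold is exactly $(1+\sqrt\gamma)/(1-\sqrt\gamma)$ (Theorem~\ref{thm:mono}). This class contains $\Tr\Sh-J^\star(\Sh)$ for all three distances of \cite{source} and every radius.
\end{enumerate}

If one insists on $E=0$ in \eqref{eq:attain}, we only prove that the threshold lies between $(1-\sqrt\gamma)^{-1}$ and $(1-\sqrt\gamma)^{-2}$.

Several ideas come from earlier work. Bracketing an optimal value between in-sample and out-of-sample values is standard \cite{MMW}. For Markowitz portfolios, the optimal risk is known to be their geometric mean \cite{BBP}. A weak spike can be undetectable \cite{OMH,PWBM} and can leave a sample semidefinite value unchanged \cite{MS}, and negative spikes were used to hide structured vectors in \cite{BKW}. The likelihood ratio of a weak spike was expressed through a linear spectral statistic in \cite{OMH}. Our cancellation of that statistic is in the spirit of moment matching \cite{CL}. All proofs are in Appendix~\ref{app:proofs}, and the standard facts they use are stated in Appendix~\ref{app:facts}.

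\medskip
\textbf{Notation.} The cones of PSD and of nonnegative diagonal matrices are $\Sp$ and $\Dp$. We write $\ip AB=\Tr(A^\top B)$, and $\|\cdot\|$, $\|\cdot\|_\Fro$, $\|\cdot\|_*$ for the operator (or Euclidean), Frobenius and nuclear norms. Scalar functions act on symmetric matrices through their eigenvalues. The matrix $\Gamma\in\R^{N\times n}$ has independent $\mathcal N(0,1/N)$ entries and $S=\Gamma^\top\Gamma$, so that $\Sh=\Sigma^{1/2}S\Sigma^{1/2}$. \emph{With high probability} (w.h.p.) means with probability tending to one, uniformly over $\Sigma\succ0$. We set $c_0=(1-\sqrt\gamma)^2/2$, so that $c_0I\preceq S\preceq5I$ w.h.p.

\section{Saddle Point Characterization and Validated Estimator}\label{sec:upper}

\subsection{Saddle point characterization}

Let $\varphi(x)=x-1-\log x$ for $x\ge1$ and $\varphi(x)=0$ for $x\le1$. This function is convex, nondecreasing and continuously differentiable.

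\begin{lemma}[Spectral form and saddle point]\label{lem:kkt}
Let $A\succ0$.
\begin{enumerate}[label=(\roman*),leftmargin=7mm]
\item For $\varepsilon\ge0$,
\begin{equation}\label{eq:spec}
T_\varepsilon(A)=\max\big\{\Tr D:\ D\in\Dp,\ \Tr\varphi(A^{-1/2}DA^{-1/2})\le2\varepsilon\big\}.
\end{equation}
In particular, $T_\varepsilon$ is positively homogeneous and nondecreasing in $A$.
\item For $\varepsilon>0$, let $D$ solve \eqref{eq:spec} with Lagrange multiplier $t$, and define
\[
X_\varepsilon\coloneqq t\,A^{-1/2}\varphi'(A^{-1/2}DA^{-1/2})A^{-1/2}.
\]
Then $X_\varepsilon\in\Xs$ and $\ip D{X_\varepsilon}=T_\varepsilon(A)$. The matrix $X_\varepsilon$ solves $\min_{X\in\Xs}\max_{\KL(\Sigma'\|A)\le\varepsilon}\ip{\Sigma'}X$, and
\begin{equation}\label{eq:kkt}
\|A^{1/2}X_\varepsilon A^{1/2}\|\le t,\qquad 0\le T_\varepsilon(A)-\ip A{X_\varepsilon}\le4t\varepsilon,\qquad t\varepsilon\le T_\varepsilon(A)-T_{\varepsilon/2}(A).
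\end{equation}
\end{enumerate}
\end{lemma}

We let $X_0$ denote a minimizer of $\ip AX$ over $\Xs$. The min-max problem in part (ii) is that of \cite{source}, with the trace of the covariance removed from the objective, and it has the same KL oracle. The next lemma compares $T_E$ with $T$.

\begin{lemma}[Effect of a constant radius]\label{lem:cert}
For $X\in\Xs$ and $\rho=\Sigma^{1/2}X\Sigma^{1/2}$,
\[
T(\Sigma)\le T_E(\Sigma)\le\big(\sqrt{\Tr\rho}+\sqrt{2E\|\rho\|}\big)^2 .
\]
\end{lemma}

\begin{remark}[Stable covariance matrices]\label{rem:stable}
Define $\mathcal C(E,\beta)\coloneqq\{\Sigma\succ0:\ T_E(\Sigma)\le(1+\beta)T(\Sigma)\}$. If $X$ is optimal in \eqref{eq:T}, then $\Tr\rho=T(\Sigma)$. Hence $\Sigma\in\mathcal C(E,\beta)$ once the effective rank $\Tr\rho/\|\rho\|$ exceeds a constant depending on $E$ and $\beta$.

For example, let $\Sigma=L+D$, let $P$ project onto $\ker L$, and suppose that all $P_{ii}>1/2$. The certificate of \cite{SCPW} is $X=P\Lambda P$, with $\Lambda\in\Dp$ and $X_{ii}=1$. It satisfies $\Lambda_{ii}\le P_{ii}^{-2}<4$, so its effective rank is at least $\Tr D/(4\|D\|)$, whatever the number and strength of the factors. Lemma~\ref{lem:haar} gives stable matrices that have no low-rank structure.
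\end{remark}

\subsection{Validated estimator and its guarantee}

The estimator uses the robust problem to choose a dual solution, and then evaluates that solution on fresh data.

\begin{algorithm}[H]
\caption{Validated saddle point bound}\label{alg}
\begin{algorithmic}[1]
\State Hold out $\lceil\sqrt N\rceil$ samples, with sample covariance $\Sh_{\rm val}$. Let $\Sh_{\rm tr}$ be that of the others.
\For{$\varepsilon\in\{0,1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$}
\State Compute $X_\varepsilon$ for $A=\Sh_{\rm tr}$.
\EndFor
\State \Return $\widehat U=\min_\varepsilon\ip{\Sh_{\rm val}}{X_\varepsilon}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Validated bound]\label{thm:upper}
For every $\eta\in(0,1)$ there is $E=E(\eta,\gamma)$ such that, w.h.p.,
\[
(1-\eta)\,T(\Sigma)\ \le\ \widehat U\ \le\ (1+\eta)\min\Big\{\frac{T_E(\Sigma)}{1-\sqrt\gamma},\ \frac{T(\Sigma)}{(1-\sqrt\gamma)^2}\Big\}.
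\]
Consequently, every $\kappa>1/(1-\sqrt\gamma)$ is attainable.
\end{theorem}

The square in the elementary bound is removed by the following inequality. It shows that the population value lies above the geometric midpoint of the in-sample and out-of-sample values.

\begin{proposition}[Geometric mean inequality]\label{prop:gm}
For every $\eta\in(0,1)$ there are $C\ge1$ and $\sigma>0$, depending only on $\eta$ and $\gamma$, with the following property. Fix an integer $\varepsilon\ge1$, and compute $X_\varepsilon$ for $A=\Sh$. Then, w.h.p.:
\begin{enumerate}[label=(\roman*),leftmargin=7mm]
\item $T_\varepsilon(\Sh)\le(1+\eta)(1-\gamma)\,T_{C\varepsilon}(\Sigma)$;
\item if $T_\varepsilon(\Sh)\le(1+\sigma)T_{\varepsilon/2}(\Sh)$, then
\[
\sqrt{T_\varepsilon(\Sh)\,\ip\Sigma{X_\varepsilon}}\ \le\ (1+\eta)\,T_{C\varepsilon}(\Sigma).
\]
\end{enumerate}
\end{proposition}

The proof rests on a dichotomy for a single deterministic matrix $B$, which stands for a whitened noise covariance.

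\begin{lemma}[Spectral edge dichotomy]\label{lem:edge}
Fix $\delta\in(0,1)$ and an integer $m\ge1$, and let $n$ be large enough. For every $B\succeq0$ whose $m$ largest eigenvalues are equal, there is a closed set $\mathcal A\subset\R^{N\times n}$ with $\PP(\Gamma\in\mathcal A)\ge1/3$ for which one of the following holds.
\begin{enumerate}[label=(\alph*),leftmargin=7mm]
\item For every $\Gamma'\in\mathcal A$, there is an $m$-dimensional subspace on which $\|\Gamma'v\|^2\le v^\top Bv+\delta\|v\|^2$.
\item There is $u$ with $\|B\|<u\le\min\{1,1-\gamma+\delta\}$ such that, for all $\Gamma'\in\mathcal A$ and $v\in\R^n$,
\[
(1-\delta)\|v\|\le\|\Gamma'v\|+\sqrt{(1-u)\big(\|v\|^2-v^\top Bv/u\big)} .
\]
\end{enumerate}
\end{lemma}

\begin{remark}[Role of the radius]
The optimal $D$ has $n$ parameters fitted to the data, so Lemma~\ref{lem:edge} does not apply to it directly. By Gaussian concentration, the lemma survives a union bound over all $D$ if a bounded number of exceptional directions is allowed. A constant radius spreads $X_\varepsilon$ over so many directions that these exceptions have negligible weight. The radius thus acts as a regularizer, and it is far too small for the ball to contain $\Sigma$.
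\end{remark}

\section{Lower Bounds}\label{sec:lower}

\subsection{Arbitrary estimators}

The factor of Theorem~\ref{thm:upper} cannot be improved, even on stable covariance matrices.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $0<\kappa<1/(1-\sqrt\gamma)$, $E\ge0$ and $\beta>0$. Every sequence of estimators $U$ satisfies
\begin{equation}\label{eq:lower}
\limsup_{n\to\infty}\ \inf_{\Sigma\in\mathcal C(E,\beta)}\PP_\Sigma\big(T(\Sigma)\le U\le\kappa T_E(\Sigma)\big)\le\tfrac12 .
\end{equation}
\end{theorem}

The proof builds on two lemmas. The first shows that a few randomly oriented small eigenvalues determine the value. The second hides such eigenvalues behind finitely many weak factors. Contiguity alone would only keep the probability in \eqref{eq:lower} away from one.

\begin{lemma}[Random eigenspaces]\label{lem:haar}
For all $E\ge0$ and $R,\eta>0$ there is an integer $k$ with the following property. Let $0\prec\Delta\preceq RI$ have at least $k$ eigenvalues that are at most $\lambda$, where $\lambda\le R$, and let $O$ be a Haar orthogonal matrix. Then $T_E(O\Delta O^\top)\le(\lambda+\eta)n$ with probability at least $1-\eta$.
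\end{lemma}

\begin{lemma}[Indistinguishable priors]\label{lem:priors}
Fix an integer $k\ge1$ and $\eta\in(0,1)$. There are $M<\infty$ and, for large $n$, orthogonally invariant priors $\pi_0,\pi_1$ on $\{0\prec\Sigma\preceq2I\}$ such that:
\begin{enumerate}[label=(\roman*),leftmargin=7mm]
\item under $\pi_0$, the matrix $\Sigma-I$ is PSD and has rank at most $M$;
\item under $\pi_1$, the $k$ smallest eigenvalues of $\Sigma$ lie in $[1-\sqrt\gamma,\,1-\sqrt\gamma+\eta]$;
\item the two marginal laws of $(\xi_1,\dots,\xi_N)$ are within total variation distance $\eta$.
\end{enumerate}
\end{lemma}

\subsection{Robust values under a generic distance}

Call an estimator \emph{monotone} if it has the form $F(\Sh)$, where $F(A)\le F(A')$ whenever $A\preceq A'$. Suppose that $\dist$ contracts under added noise, in the sense that
\begin{equation}\label{eq:dp}
\dist(\Sigma+\Delta,A+\Delta)\le\dist(\Sigma,A)\qquad\text{for all }\Delta\succeq0 .
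\end{equation}
If $(L,D)$ is feasible in \eqref{eq:robust} for the center $A$, then $(L+\Delta,D)$ is feasible for the center $A+\Delta$. Hence $\Tr\Sh-J^\star(\Sh)$ is monotone for every deterministic radius, which may depend on $n$ and $N$. The same is true of the analogue of \eqref{eq:Teps} for $\dist$, and of any nondecreasing correction of either value. Condition \eqref{eq:dp} holds for every norm. It holds for the KL divergence by data processing, and for the Gelbrich distance because convolution contracts the Wasserstein distance.

\begin{theorem}[Monotone estimators]\label{thm:mono}
Let $\kappa_{\rm mon}=(1+\sqrt\gamma)/(1-\sqrt\gamma)$.
\begin{enumerate}[label=(\roman*),leftmargin=7mm]
\item Every $\kappa>\kappa_{\rm mon}$ is attained by a constant multiple of $T(\Sh)$.
\item If $0<\kappa<\kappa_{\rm mon}$, then \eqref{eq:lower} holds for all $E\ge0$, $\beta>0$ and all monotone estimators.
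\end{enumerate}
\end{theorem}

In the worst case, therefore, no robust value of this kind improves on a rescaled plug-in value.

\section{Numerical Example}\label{sec:num}

We first translate the thresholds into errors of point estimation.

\begin{corollary}[Minimax relative error]\label{cor:point}
Let $e^\star=\sqrt\gamma/(2-\sqrt\gamma)$. If $e>e^\star$, there are $E$ and $\beta>0$ such that $\widehat T=(1-e^\star)\widehat U$ satisfies $|\widehat T/T(\Sigma)-1|\le e$ with probability tending to one, uniformly on $\mathcal C(E,\beta)$. If $e<e^\star$, then on every class $\mathcal C(E,\beta)$ every estimator exceeds the relative error $e$ with worst-case probability at least $1/2-o(1)$. For monotone estimators the corresponding threshold is $\sqrt\gamma$.
\end{corollary}

The table evaluates these limits; it does not report simulations. The middle row is the sample ratio used in the synthetic experiments of \cite{source}. The second column is the limit $(1-\sqrt\gamma)^2$ of $T(\Sh)/T(\Sigma)$ at $\Sigma=I$, which follows from Lemma~\ref{lem:haar} and Fact~\ref{F:mp}.

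\begin{center}
\begin{tabular}{c|c|cc|cc}
 & plug-in ratio & \multicolumn{2}{c|}{best factor $\kappa$} & \multicolumn{2}{c}{best relative error}\\
$N/n$ & at $\Sigma=I$ & monotone & Algorithm~\ref{alg} & monotone & Algorithm~\ref{alg}\\ \hline
4 & 0.250 & 3.000 & 2.000 & 50.0\% & 33.3\%\\
15 & 0.550 & 1.696 & 1.348 & 25.8\% & 14.8\%\\
100 & 0.810 & 1.222 & 1.111 & 10.0\% & 5.3\%
\end{tabular}
\end{center}

The sample threshold for relative error $e$ is $N/n=(1+e)^2/(4e^2)$ in general, and $N/n=1/e^2$ for monotone estimators. At $e=5\%$, these are about $110$ and $400$ samples per variable.

\section{Conclusion and Future Direction}\label{sec:conc}

On stable covariance matrices, the error of minimum trace factor analysis cannot be made to vanish when $N$ is proportional to $n$, and we have identified the exact limit. The robust factor model problem reaches this limit through its dual solution, while its optimal value does not. Three questions remain. The first is the exact threshold for $E=0$, where the dual solution in \eqref{eq:T} may have bounded effective rank. The second is the extension to non-Gaussian data. The third is a useful finite-sample version: the constant $E(\eta,\gamma)$ in our proof is very large, although Algorithm~\ref{alg} does not use it.

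\appendix

\section{Technical Proofs}\label{app:proofs}

\noindent\emph{Proof of Lemma~\ref{lem:kkt}.}
Let $Y=A^{-1/2}DA^{-1/2}$ have eigenvalues $\mu_j$. If $\Sigma'\succeq D$, the ordered eigenvalues of $A^{-1/2}\Sigma'A^{-1/2}$ dominate those of $Y$. Since $x-1-\log x\ge\varphi(x)$ and $\varphi$ is nondecreasing, $2\KL(\Sigma'\|A)\ge\Tr\varphi(Y)$. Equality holds for $\Sigma_\star=A^{1/2}\max\{Y,1\}A^{1/2}$. This proves \eqref{eq:spec}. Monotonicity follows because the $\mu_j$ are nonincreasing in $A$, and homogeneity is clear.

For (ii), the function $h(D)=\Tr\varphi(Y)$ is convex and differentiable, and $D=0$ is a Slater point. The optimality conditions read $(X_\varepsilon)_{ii}\ge1$, with equality if $D_{ii}>0$. They force $t>0$, and hence $h(D)=2\varepsilon$. They also give $\ip D{X_\varepsilon}=\Tr D$. Since $\varphi'(x)=(1-1/x)_+\in[0,1]$, we have $X_\varepsilon\in\Xs$ and the first bound in \eqref{eq:kkt}. For $\mu\ge1$,
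\begin{equation}\label{eq:phi}
\varphi(\mu)=\int_1^\mu\frac{x-1}{x}\,dx\ge\frac{(\mu-1)^2}{2\mu}.
\end{equation}
Thus $\ip{D-A}{X_\varepsilon}=t\sum_j(\mu_j-1)_+^2/\mu_j\in[0,4t\varepsilon]$, which is the second bound. The Lagrangian inequality $\Tr D'\le T_\varepsilon(A)+t(h(D')-2\varepsilon)$ holds for all $D'\in\Dp$, and it gives the third.

Finally, $X_\varepsilon=t(A^{-1}-\Sigma_\star^{-1})$ and $\KL(\Sigma_\star\|A)=\varepsilon$, so $\Sigma_\star$ maximizes $\ip{\cdot}{X_\varepsilon}$ over the ball. Also $\ip{\Sigma_\star}{X_\varepsilon}=\Tr D\le\ip{\Sigma_\star}X$ for all $X\in\Xs$. Hence $(X_\varepsilon,\Sigma_\star)$ is a saddle point. \qed

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:cert}.}
The first inequality is immediate. Let $(D,\Sigma')$ be feasible for $T_E(\Sigma)$, and put $Y=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. Then $\Tr D\le\ip{\Sigma'}X=\ip Y\rho$. For $s\in(0,1)$ and $t=s/\|\rho\|$, we have $\log\det((I-t\rho)Y)\le\Tr((I-t\rho)Y)-n$. This rearranges to
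\[
t\ip Y\rho\le2E-\log\det(I-t\rho)\le2E+\frac{t\Tr\rho}{1-s}.
\]
Divide by $t$ and minimize over $s$. \qed

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:edge}.}
By orthogonal invariance, assume that $B$ is diagonal, with entries $b_1=\dots=b_m\ge\dots\ge b_n$. Put $H=S-B$. If $H$ has at least $m$ eigenvalues in $(-\infty,\delta]$ with probability at least $1/3$, then (a) holds. Otherwise, for large $n$, the event
\[
\mathcal E=\{\|S\|\le5,\ H\text{ has fewer than $m$ eigenvalues in }(-\infty,\delta]\}
\]
has probability at least $1/2$. In particular $b_1\le5$. All $o(1)$ terms below are uniform in $B$.

\emph{Step 1: Schur complements.}
Let $\zeta=n^{-1/8}$ and $z\in\{\mathrm i\zeta,\ \delta/2+\mathrm i\zeta\}$. Put $R=(H-z)^{-1}$ and $w(z)=1-\Tr(SR)/N$. Let $\cI$ be a singleton or $\{1,\dots,m\}$, and let $\Gamma_\cI$ consist of the corresponding columns of $\Gamma$. Let $R^{(\cI)}$ be the resolvent of $H$ with these rows and columns deleted, padded with zeros. Then
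\[
(R_{\cI\cI})^{-1}=\Gamma_\cI^\top W_\cI\Gamma_\cI-B_{\cI\cI}-zI,\qquad W_\cI=I_N-\Gamma R^{(\cI)}\Gamma^\top .
\]
The matrix $W_\cI$ is independent of $\Gamma_\cI$, and $\|W_\cI\|\le6/\zeta$ on $\mathcal E$. By Fact~\ref{F:conc} and a union bound, w.h.p.\ all entries of $\Gamma_\cI^\top W_\cI\Gamma_\cI-(\Tr W_\cI/N)I$ are $O(\|W_\cI\|N^{-1/2}\log n)$, for all these $\cI$ and $z$. Moreover, $R-R^{(\cI)}$ has rank at most $m$ and norm at most $2/\zeta$. Hence $\Tr W_\cI/N=w(z)+o(1)$ on $\mathcal E$. We may therefore fix a realization in $\mathcal E$ for which
\begin{equation}\label{eq:schur}
(R_{\cI\cI})^{-1}=(w(z)-z)I-B_{\cI\cI}+o(1)\qquad\text{for all these $\cI$ and $z$.}
\end{equation}

\emph{Step 2: the number $u$.}
Let $(h_l,q_l)$ be the eigenpairs of $H$, and define
\[
u_x=1-\frac1N\sum_{l:\,h_l>\delta}\frac{q_l^\top Sq_l}{h_l-x},\qquad x\in\{0,\delta/2\}.
\]
The omitted indices contribute at most $5m/(N\zeta)$ to $w(z)$. Thus $w(z)=u_{\operatorname{Re}z}+o(1)$. Also $1\ge u_0\ge u_{\delta/2}$.

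We claim that $u_{\delta/2}\ge b_1+\delta/4$. If not, take $z=\delta/2+\mathrm i\zeta$ and $\cI=\{1,\dots,m\}$ in \eqref{eq:schur}. The Hermitian part of $(R_{\cI\cI})^{-1}$ is then negative definite, and hence so is that of $R_{\cI\cI}$. But the Hermitian part of $R$ has eigenvalues $(h_l-\delta/2)/|h_l-z|^2$, of which fewer than $m$ are negative. This proves the claim.

Set $u=u_0$ and $Q=I-B/u$, so that $(\delta/4)I\preceq Q\preceq I$. For $z=\mathrm i\zeta$, equation \eqref{eq:schur} gives $R_{jj}=(u-b_j)^{-1}+o(1)$. Taking the trace of $SR=I+(B+z)R$ yields
\begin{equation}\label{eq:fix}
1-u=\frac1N\sum_j\frac{u}{u-b_j}+o(1)=\frac1N\Tr Q^{-1}+o(1).
\end{equation}
Since $Q\preceq I$, we get $u\le1-\gamma+o(1)$.

\emph{Step 3: Gaussian comparison.}
From now on, $u$ and $Q$ are deterministic and satisfy \eqref{eq:fix}. Apply Fact~\ref{F:gordon} with $f(v)=\sqrt{(1-u)v^\top Qv}$. We have $|g^\top v|\le\|Q^{-1/2}g\|\sqrt{v^\top Qv}$. By \eqref{eq:fix} and Chebyshev's inequality, $\|Q^{-1/2}g\|^2\to1-u$ and $\|h\|\to1$ in probability, uniformly in $B$. The auxiliary minimum in Fact~\ref{F:gordon} therefore exceeds $1-\delta$ w.h.p. Hence $\|\Gamma v\|+f(v)\ge1-\delta$ for all unit vectors $v$, w.h.p. This is (b). \qed

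\medskip
\noindent\emph{Proof of Proposition~\ref{prop:gm}.}
Choose
\[
\delta=\Big(\frac{\eta c_0}{22}\Big)^8,\quad K=\Big\lceil\frac{480}{\delta^3}\Big\rceil,\quad \sigma=\frac{c_0\delta}{30K},\quad C=\frac{45K}{c_0},\quad k=K\varepsilon,\quad m=2k+1 .
\]

\emph{Step 1: a uniform event.}
The set $\{\Sigma^{-1/2}D\Sigma^{-1/2}:D\in\Dp\}$ lies in a space of dimension $n$. Its elements of norm at most $30\varepsilon$ therefore contain a $\delta$-net, in operator norm, of size at most $(1+60\varepsilon/\delta)^n\le\exp(60\varepsilon n/\delta)$. For a net point $B^\circ$ with eigenvalues $b_1^\circ\ge\dots\ge b_n^\circ$, put
\[
B^\flat=\min\{B^\circ,b_m^\circ\},\qquad B=(1-\sqrt\delta)B^\flat .
\]
Let $\mathcal A$ be the set that Lemma~\ref{lem:edge} assigns to $B$. By Fact~\ref{F:conc}, there is $\Gamma'\in\mathcal A$ with
\begin{equation}\label{eq:blow}
\|\Gamma-\Gamma'\|_\Fro\le\delta\sqrt k ,
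\end{equation}
except with probability $3\exp(-\delta^2kN/4)\le3\exp(-120\varepsilon n/\delta)$. Thus, w.h.p., \eqref{eq:blow} holds for every net point and $c_0I\preceq S\preceq5I$. The rest of the proof is deterministic on this event.

\emph{Step 2: the fitted noise covariance.}
Let $D$ solve \eqref{eq:spec} for $A=\Sh$, and put $B_D=\Sigma^{-1/2}D\Sigma^{-1/2}$. Let $b_j$ and $\mu_j$ be the eigenvalues of $B_D$ and $S^{-1}B_D$, in decreasing order. Then $b_j\le5\mu_j$ and $\sum_j\varphi(\mu_j)\le2\varepsilon$. By \eqref{eq:phi}, at most $8\varepsilon/\delta^2\le k$ of the $\mu_j$ exceed $1+\delta$. Using also $\mu\le2+2\varphi(\mu)$, we obtain
\begin{equation}\label{eq:bsum}
b_1\le30\varepsilon,\qquad b_m\le10,\qquad\sum_{j\le m}b_j\le5(2m+4\varepsilon)\le14m .
\end{equation}
Choose a net point with $\|B^\circ-B_D\|\le\delta$, and the associated $B^\flat$, $B$ and $\Gamma'$.

We record a consequence of \eqref{eq:bsum}. If $\theta\ge\max\{b_m,c_0\}$, then $\Tr\varphi(B_D/\theta)\le14m/c_0\le2C\varepsilon$. So $D/\theta$ is feasible in \eqref{eq:spec} for $T_{C\varepsilon}(\Sigma)$, that is,
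\begin{equation}\label{eq:feas}
\theta\ge\max\{b_m,c_0\}\quad\Longrightarrow\quad T_\varepsilon(\Sh)\le\theta\,T_{C\varepsilon}(\Sigma).
\end{equation}

\emph{Step 3: alternative (a) is impossible.}
On a subspace of codimension at most $k$, we have $v^\top B_Dv\le(1+\delta)v^\top Sv$. By \eqref{eq:blow}, on another such subspace we have $\|(\Gamma-\Gamma')v\|\le\delta\|v\|$. If (a) held, then $m>2k$ would give a unit vector $v$ in both subspaces and in the subspace of (a). For this vector, $v^\top B^\circ v\le v^\top Sv+6\delta$, and so
\[
v^\top Sv\le\|\Gamma'v\|^2+5\delta\le v^\top Bv+6\delta\le(1-\sqrt\delta)\,v^\top Sv+12\delta .
\]
This gives $c_0\le12\sqrt\delta$, which is false. Hence (b) holds. Since $u>(1-\sqrt\delta)b_m^\circ$ and $b_m^\circ\le11$,
\begin{equation}\label{eq:bu}
b_m\le u+12\sqrt\delta .
\end{equation}
In particular $b_m\le1-\gamma+13\sqrt\delta\le(1+\eta)(1-\gamma)$. Part (i) now follows from \eqref{eq:feas}.

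\emph{Step 4: the dual solution is spread out.}
Assume the hypothesis of (ii). Let $\rho=\Sigma^{1/2}X_\varepsilon\Sigma^{1/2}$, and write
\[
x=\ip S\rho=\ip\Sh{X_\varepsilon},\qquad y=\Tr\rho=\ip\Sigma{X_\varepsilon},\qquad p=\ip{B_D}\rho=T_\varepsilon(\Sh).
\]
By \eqref{eq:kkt}, $t\varepsilon\le\sigma p$ and $p/2\le x\le p$. Since $c_0y\le x\le5y$, we have $c_0y\le p\le10y$. As $\Sigma\preceq\Sh/c_0$ and $m\le3K\varepsilon$,
\begin{equation}\label{eq:spread}
\|\rho\|\le\frac t{c_0}\le\frac{10\sigma y}{c_0\varepsilon}\le\frac{\delta y}m .
\end{equation}
Write $B_D-B=(B_D-B^\circ)+(B^\circ-B^\flat)+\sqrt\delta B^\flat$. By \eqref{eq:bsum}, $\|B^\circ-B^\flat\|_*\le15m$ and $\|B^\flat\|\le11$. Hence $p'=\ip B\rho$ satisfies
\begin{equation}\label{eq:pp}
|p-p'|\le\delta y+15\delta y+11\sqrt\delta\,y\le27\sqrt\delta\,y .
\end{equation}

\emph{Step 5: the geometric mean.}
Apply (b) to each column of $\rho^{1/2}$, and combine the columns by Minkowski's inequality. With $s=\sqrt{p'/(uy)}\in[0,1]$, we get
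\[
(1-\delta)\sqrt y\le\|\Gamma'\rho^{1/2}\|_\Fro+\sqrt y\,\sqrt{1-u}\,\sqrt{1-s^2}.
\]
By \eqref{eq:blow} and \eqref{eq:spread}, $\|\Gamma'\rho^{1/2}\|_\Fro\le\sqrt x+\delta\sqrt y$. By $x\le p$ and \eqref{eq:pp}, $\sqrt{x/y}\le\sqrt u\,s+6\delta^{1/4}$. Therefore
\[
\sqrt u\,s+\sqrt{1-u}\,\sqrt{1-s^2}\ge1-8\delta^{1/4}.
\]
The left side is the inner product of two unit vectors in $\R^2$, so $|\sqrt u-s|\le4\delta^{1/8}$. It follows that $u\le\sqrt{p'/y}+4\delta^{1/8}$. Together with \eqref{eq:bu}, \eqref{eq:pp} and $p/y\ge c_0$, this gives
\[
b_m\le\sqrt{p/y}+22\delta^{1/8}\le(1+\eta)\sqrt{p/y}.
\]
Taking $\theta=(1+\eta)\sqrt{p/y}$ in \eqref{eq:feas} yields $\sqrt{py}\le(1+\eta)T_{C\varepsilon}(\Sigma)$. \qed

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:upper}.}
The training sample has the same limiting ratio $\gamma$, and we write $\Sh$ and $S$ for its matrices. Let $\eta'=\eta/10$. For a deterministic nonzero $X\succeq0$ and the sample covariance $\Sh'$ of $N'$ samples, the ratio $\ip{\Sh'}X/\ip\Sigma X$ has mean one and variance at most $2/N'$. Condition on the training sample and take a union bound over the $O(\log n)$ radii. Then, w.h.p., every $\ip{\Sh_{\rm val}}{X_\varepsilon}$ is within a factor $1\pm\eta'$ of $\ip\Sigma{X_\varepsilon}$. Since $\ip\Sigma{X_\varepsilon}\ge T(\Sigma)$, the lower bound follows.

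W.h.p., we also have $\lambda_{\min}(S)\ge(1-\sqrt\gamma)^2/(1+\eta')$. The variance bound, applied to a population minimizer in \eqref{eq:T}, gives $T(\Sh)\le(1+\eta')T(\Sigma)$ w.h.p. Hence
\[
\ip\Sigma{X_0}\le\frac{T(\Sh)}{\lambda_{\min}(S)}\le\frac{(1+\eta')^2\,T(\Sigma)}{(1-\sqrt\gamma)^2},
\]
which proves the second upper bound.

For the first, take $C$ and $\sigma$ from Proposition~\ref{prop:gm} with $\eta'$. Choose an integer $J$ with $(1+\sigma)^J>5/(c_0(1-\sqrt\gamma))$, and put $E=C2^J$. If $T_E(\Sigma)\ge T(\Sigma)/(1-\sqrt\gamma)$, the first bound follows from the second. Otherwise, Lemma~\ref{lem:kkt}(i) gives, w.h.p.,
\[
\frac{T_{2^J}(\Sh)}{T_1(\Sh)}\le\frac{5\,T_E(\Sigma)}{c_0\,T(\Sigma)}<(1+\sigma)^J .
\]
So some $\varepsilon\in\{2,4,\dots,2^J\}$ satisfies the hypothesis of Proposition~\ref{prop:gm}(ii). The proposition holds w.h.p.\ for these $J$ radii simultaneously. Since $T_\varepsilon(\Sh)\ge\ip\Sh{X_\varepsilon}\ge\lambda_{\min}(S)\ip\Sigma{X_\varepsilon}$, it gives
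\[
\ip\Sigma{X_\varepsilon}\le\frac{(1+\eta')\,T_E(\Sigma)}{\sqrt{\lambda_{\min}(S)}}\le\frac{(1+\eta')^2\,T_E(\Sigma)}{1-\sqrt\gamma}.
\]
We conclude by $(1+\eta')^3\le1+\eta$. For attainability, use $U=\widehat U/(1-\eta)$ with $\eta$ small. \qed

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:haar}.}
Let $\Sigma=O\Delta O^\top$, with $\Delta$ diagonal. Let $W\in\R^{n\times k}$ consist of the columns of $O$ belonging to $k$ eigenvalues that are at most $\lambda$, multiplied by $\sqrt{n/k}$. Its rows $w_i$ satisfy $\EE\|w_i\|^2=1$ and $\operatorname{Var}\|w_i\|^2\le2/k$, because $k\|w_i\|^2/n$ has the Beta$(\frac k2,\frac{n-k}2)$ distribution. Let $V$ have rows $w_i/\|w_i\|$, so that $X=VV^\top\in\Xs$. Then
\[
\EE\|V-W\|_\Fro^2\le\sum_i\EE(1-\|w_i\|^2)^2\le2n/k .
\]
With probability at least $1-2/\sqrt k$, we thus have $\|V-W\|_\Fro\le\sqrt n\,k^{-1/4}$. On this event,
\[
\|\Sigma^{1/2}V\|_\Fro\le\sqrt{\lambda n}+\sqrt{Rn}\,k^{-1/4},\qquad\|\Sigma^{1/2}V\|\le2\sqrt{Rn}\,k^{-1/4}.
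\]
Lemma~\ref{lem:cert} gives $\sqrt{T_E(\Sigma)/n}\le\sqrt\lambda+(1+2\sqrt{2E})\sqrt R\,k^{-1/4}$. Take $k$ large. \qed

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:priors}.}
For $z$ outside the support of the Marchenko--Pastur law $\nu$, put $r(z)=\gamma\int|x-z|^{-1}d\nu(x)$. By Fact~\ref{F:mp}, $1/(1+r(z))$ decreases to $1-\sqrt\gamma$ as $z\uparrow(1-\sqrt\gamma)^2$. Fix $z_*\in(0,(1-\sqrt\gamma)^2)$ such that $\lambda_*=1/(1+r(z_*))<1-\sqrt\gamma+\eta$. Fix an interval $\mathcal J=[a,10]$ with $z_*<a<(1-\sqrt\gamma)^2$, and a small $\ell\in(0,1)$. For $z>10$ we have $r(z)\le1/6$.

\emph{Step 1: cancelling a pole.}
The finite integer combinations of the functions $(x-z)^{-1}$, $z>10$, are dense in $C(\mathcal J)$. Indeed, their closure is an additive group. For every real $c$, it contains
\[
c(x-z)^{-2}=\lim_{j\to\infty}j\big[(x-z-c/j)^{-1}-(x-z)^{-1}\big].
\]
It therefore contains the closed linear span of these functions. Differentiating in $z$, it contains the span of $(x-11)^{-j}$, $j\ge2$, which is dense by the Stone--Weierstrass theorem.

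Approximating $k/(x-z_*)$ in this way, we obtain finite multisets $Z_0$ and $Z_1$ with the following properties. The multiset $Z_1$ contains $k$ copies of $z_*$, all other elements of $Z_0$ and $Z_1$ exceed $10$, and
\[
g(x)=\frac12\sum_{z\in Z_0}\log|x-z|-\frac12\sum_{z\in Z_1}\log|x-z|
\]
is $\ell$-Lipschitz on $\mathcal J$. Extend $g$ continuously to $\R$ by constants, and let $M=|Z_0|$.

\emph{Step 2: the priors.}
Fix $i\in\{0,1\}$ and list $Z_i$ as $z_1,\dots,z_q$. Put $s_j=1$ if $z_j=z_*$, and $s_j=-1$ otherwise. For a small $\delta>0$, let $\mathcal W$ be the set of $(v_1,\dots,v_q)\in(\R^n)^q$ whose Gram matrix is entrywise within $\delta$ of $\operatorname{Diag}(r(z_j))$. The prior $\pi_i$ is the law of $\Sigma=\Omega^{-1}$, where $\Omega=I+\sum_js_jv_jv_j^\top$ and $(v_j)$ has density proportional to
\[
(\det\Omega)^{-N/2}\exp\Big(\frac N2\sum_js_jz_j\|v_j\|^2\Big)\mathbf 1_{\mathcal W}.
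\]
This prior is orthogonally invariant. As $\delta\to0$, the $q$ eigenvalues of $\Sigma$ that differ from $1$ tend to $1/(1+s_jr(z_j))$, uniformly on $\mathcal W$ and in $n$. These limits equal $\lambda_*$ or lie in $(1,6/5]$.

We may thus fix $\delta$, independently of $n$, such that (i) and (ii) hold, $\Sigma\preceq2I$, and $\lambda_{\min}(\Sigma)\ge\lambda'$ for some fixed $\lambda'\in(1-\sqrt\gamma,1)$. We also require that the ordered spectra of any two matrices in the support of $\pi_0$ are within $\ell_1$-distance $1$.

\emph{Step 3: the likelihood ratio.}
Let $\PP_i$ be the marginal law of the samples under $\pi_i$. Let $\mathcal G$ be the event that the spectrum of $\Sh$ lies in $\mathcal J$ and that
\[
\big|N^{-1}\Tr|\Sh-z|^{-1}-r(z)\big|\le\delta/2\qquad\text{for all }z\in Z_0\cup Z_1 .
\]
The eigenvalues of $\Sh$ are the nonzero eigenvalues of $\Gamma\Sigma\Gamma^\top$, which are monotone in $\Sigma$. So Facts~\ref{F:mp} and~\ref{F:spike} place them in $\mathcal J$ w.h.p. Also $\Sh-S$ has bounded rank, so the empirical spectral law of $\Sh$ tends to $\nu$. Hence $\PP_i(\mathcal G)\to1$ for both $i$.

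Relative to standard Gaussian samples, the likelihood of $\Omega$ is $(\det\Omega)^{N/2}\exp(-\frac N2\ip{\Omega-I}\Sh)$. The determinant cancels against the prior. On $\mathcal G$, the density of $\PP_i$ is therefore a constant times
\[
\int_{\mathcal W}\exp\Big(-\frac N2\sum_jv_j^\top|\Sh-z_j|\,v_j\Big)dv=\mathrm{const}\cdot\psi_i(\Sh)\prod_{z\in Z_i}\det|\Sh-z|^{-1/2}.
\]
Here $\psi_i(\Sh)$ is the probability of $\mathcal W$ for independent $v_j\sim\mathcal N(0,|\Sh-z_j|^{-1}/N)$. On $\mathcal G$, their Gram entries have means within $\delta/2$ of the targets and variances $O(1/N)$. So $\psi_i\to1$ uniformly on $\mathcal G$. Consequently, for deterministic constants $c_n$,
\begin{equation}\label{eq:LR}
\frac{d\PP_1}{d\PP_0}=c_n(1+o(1))\,e^{Y}\quad\text{uniformly on }\mathcal G,\qquad Y=\Tr g(\Sh)-\EE_0\Tr g(\Sh).
\end{equation}

\emph{Step 4: the ratio is nearly constant.}
The function $x\mapsto g(x^2)$ is $2\sqrt{10}\,\ell$-Lipschitz, and $\Sigma\preceq2I$. By Mirsky's inequality for singular values, given $\Sigma$, the statistic $\Tr g(\Sh)$ is a $9\ell$-Lipschitz function of the standard Gaussian matrix $\sqrt N\,\Gamma$.

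Its conditional mean depends only on the spectrum of $\Sigma$. For diagonal $\Sigma$ and $\Sigma'$, Lidskii's inequality bounds the difference of the conditional means by $\ell\,\EE\|\Gamma(\Sigma-\Sigma')\Gamma^\top\|_*\le\ell\|\Sigma-\Sigma'\|_*$. The conditional mean thus varies by at most $\ell$ over the support of $\pi_0$. Fact~\ref{F:conc} now gives $\EE_0|e^Y-1|=O(\ell)$, with an absolute constant.

Integrating \eqref{eq:LR} over $\mathcal G$ shows that $c_n=1+O(\ell)+o(1)$. The total variation distance is therefore $O(\ell)+o(1)$. Choosing $\ell$ small at the outset proves (iii). \qed

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:lower}.}
Choose $\eta>0$ so small that $\kappa(1-\sqrt\gamma+2\eta)<1$ and $2\eta\le\beta(1-\sqrt\gamma)$. Take $k$ from Lemma~\ref{lem:haar} with $R=2$, and the priors of Lemma~\ref{lem:priors}. By invariance, each prior is the law of $O\Delta O^\top$, with $O$ Haar distributed and independent of $\Delta$.

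Always $T(\Sigma)\ge n\lambda_{\min}(\Sigma)$. So, for large $n$ and with probability at least $1-\eta$ under the respective prior,
\begin{align*}
\pi_0:&\quad n\le T(\Sigma)\le T_E(\Sigma)\le(1+\eta)n,\\
\pi_1:&\quad(1-\sqrt\gamma)n\le T(\Sigma)\le T_E(\Sigma)\le(1-\sqrt\gamma+2\eta)n .
\end{align*}
In both cases $\Sigma\in\mathcal C(E,\beta)$. Let $\alpha$ be the infimum in \eqref{eq:lower}. Then $\PP_0(U\ge n)\ge\alpha-\eta$ and $\PP_1(U<n)\ge\alpha-\eta$. These two probabilities sum to at most $1+\eta$, so $\alpha\le(1+3\eta)/2$. Let $\eta\to0$. \qed

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:mono}.}
For (i), Lemma~\ref{lem:kkt}(i) and Proposition~\ref{prop:gm}(i) with $\varepsilon=1$ give, w.h.p.,
\[
(1-\eta)(1-\sqrt\gamma)^2\,T(\Sigma)\le T(\Sh)\le(1+\eta)(1-\gamma)\,T_C(\Sigma).
\]
It remains to note that $(1-\gamma)/(1-\sqrt\gamma)^2=\kappa_{\rm mon}$.

For (ii), choose $\lambda\in(1/\kappa_{\rm mon},1)$ with $\kappa\lambda<1$. Then $(1-\gamma)\lambda>(1-\sqrt\gamma)^2$, so we can fix $R\ge5/c_0$ with
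\begin{equation}\label{eq:R}
\frac1{(1-\gamma)\lambda}+\frac1{c_0R}<\frac1{(1-\sqrt\gamma)^2}.
\end{equation}
Choose $\eta\le\beta\lambda$ with $\kappa(\lambda+\eta)<1$, and take $k$ from Lemma~\ref{lem:haar}. Let $\Sigma_0=I$ and $\Sigma_1=\lambda P+R(I-P)$, where $P$ is a Haar random projection of rank $k$. By Lemma~\ref{lem:cert}, $\Sigma_0\in\mathcal C(E,\beta)$ for large $n$. With probability at least $1-\eta$, we have $\Sigma_1\in\mathcal C(E,\beta)$ and $\kappa T_E(\Sigma_1)<n=T(\Sigma_0)$.

We compare the eigenvalues of the two sample covariances $\Sh_0$ and $\Sh_1$, in increasing order. Since $\Sigma_1^{-1}\preceq P/\lambda+I/R$,
\[
\|\Sh_1^{-1}\|\le\|PS^{-1}P\|/\lambda+\|S^{-1}\|/R .
\]
By Fact~\ref{F:wishart} and \eqref{eq:R}, w.h.p.\ $\lambda_{\min}(\Sh_1)$ exceeds $(1-\sqrt\gamma)^2$ by a fixed margin. By Fact~\ref{F:mp}, the $k$ smallest eigenvalues of $\Sh_0$ tend to $(1-\sqrt\gamma)^2$. Apart from the $k$ smallest, all eigenvalues of $\Sh_1$ are at least $c_0R\ge5\ge\|\Sh_0\|$ w.h.p.

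Thus the ordered spectrum of $\Sh_1$ dominates that of $\Sh_0$ w.h.p. Both laws are orthogonally invariant, so we can give the two matrices the same Haar eigenvectors. Under this coupling, $\Sh_0\preceq\Sh_1$ w.h.p. If $F$ is monotone and $\alpha$ is the infimum in \eqref{eq:lower}, then
\[
\alpha\le\PP(F(\Sh_0)\ge n)\le\PP(F(\Sh_1)\ge n)+o(1)\le1-\alpha+\eta+o(1).
\]
Let $n\to\infty$ and then $\eta\to0$. \qed

\medskip
\noindent\emph{Proof of Corollary~\ref{cor:point}.}
We have $(1+e^\star)/(1-e^\star)=1/(1-\sqrt\gamma)$. The first claim is therefore Theorem~\ref{thm:upper} with $\eta$ and $\beta$ small. Conversely, if $|\widehat T/T(\Sigma)-1|\le e$, then $U=\widehat T/(1-e)$ satisfies $T(\Sigma)\le U\le\frac{1+e}{1-e}T_E(\Sigma)$, and Theorem~\ref{thm:lower} applies. The monotone case follows in the same way from Theorem~\ref{thm:mono}. \qed

\section{Standard Facts Used in the Proofs}\label{app:facts}

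\begin{enumerate}[label=\textbf{F\arabic*.},ref=F\arabic*,itemsep=1mm,leftmargin=9mm]
\item\label{F:mp} \textbf{Marchenko--Pastur law} \cite{BS}. The empirical spectral law of $S$ converges in probability to a law $\nu$ with support $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$, and the extreme eigenvalues converge to the endpoints. As $z\uparrow(1-\sqrt\gamma)^2$, the integral $\int(x-z)^{-1}d\nu(x)$ increases to $1/(\sqrt\gamma(1-\sqrt\gamma))$.

\item\label{F:spike} \textbf{Weak spikes} \cite{BaikS}. Suppose that a fixed number of eigenvalues of $\Sigma$ equal a fixed $\lambda'\in(1-\sqrt\gamma,1)$, and that the others equal $1$. Then $\lambda_{\min}(\Sh)\to(1-\sqrt\gamma)^2$ in probability.

\item\label{F:conc} \textbf{Gaussian concentration} \cite{Ledoux,Vershynin}. Let $G$ be a standard Gaussian vector. For a closed set $\mathcal A$,
\[
\PP(G\in\mathcal A)\,\PP\big(\operatorname{dist}(G,\mathcal A)>r\big)\le e^{-r^2/4}.
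\]
For an $\ell$-Lipschitz function $f$ and real $s$, $\EE e^{s(f(G)-\EE f(G))}\le e^{s^2\ell^2/2}$. For a matrix $W$ and $s\ge1$, we have $|G^\top WG-\Tr W|=O(s\|W\|_\Fro)$ with probability at least $1-2e^{-s}$, with an absolute constant.

\item\label{F:gordon} \textbf{Gordon's inequality} \cite{Gordon,TOH}. Let $g\in\R^n$ and $h\in\R^N$ be independent, with independent $\mathcal N(0,1/N)$ entries. For a continuous function $f$ and real $c$,
\[
\PP\Big(\min_{\|v\|=1}\{\|\Gamma v\|+f(v)\}<c\Big)\le2\,\PP\Big(\min_{\|v\|=1}\{\|h\|+g^\top v+f(v)\}\le c\Big).
\]

\item\label{F:wishart} \textbf{Blocks of an inverse Wishart matrix} \cite{Muirhead}. The inverse of a $k\times k$ principal block of $(NS)^{-1}$ is a standard Wishart matrix with $N-n+k$ degrees of freedom. Hence $\|PS^{-1}P\|\to1/(1-\gamma)$ in probability, for every projection $P$ of fixed rank that is independent of $S$.
\end{enumerate}

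\end{document}
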